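\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Relative Pose Estimation from UWB-IO Measurements under an Arbitrary Unknown Time Warp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies relative pose estimation from Ultra Wide Band (UWB) ranges and exact inertial odometry (IO) when the neighbor's odometry is not synchronized with the ranges. The timing is an unknown function, so every range brings a new unknown with it. We show that the pose can nevertheless be recovered. Four results are proved for smooth neighbor paths without symmetry and for almost every motion of the observing robot. First, a pose with $m$ parameters is locally determined if and only if the neighbor has the observer abeam at least $m$ times. Second, no wrong pose fits the ranges under any continuous timing in which the observer crosses the neighbor's beam $m+1$ times. Third, suppose that the clock rate has known bounds and that these force $m+1$ crossings. Then the local minimax error from $n$ ranges with Gaussian noise is of exact order $n^{-2/5}$, and a polynomial-time estimator attains it without an initial guess. Fourth, the pose is not identifiable if the observer's own odometry is also unsynchronized. For planar circular maneuvers, a linear program in four variables recovers the neighbor's circle under every continuous timing, provided that the two discs are disjoint and the neighbor completes two and a half laps within one lap of the observer.
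\end{abstract}

\section{Introduction}

Formation control without external localization requires each robot to find the poses of its neighbors from onboard measurements. A UWB module and an odometer are an inexpensive way to do so. They need no anchors and no line of view for a camera. When the odometry frames are not aligned, the quantity to be estimated is the rigid transformation between them.

Existing methods fall roughly into three classes. Algebraic methods solve for the transformation from a few ranges \cite{Zhou,Trawny,Jiang}. Optimization methods fit a batch of noisy ranges \cite{Nguyen,Fu}. Adaptive methods rewrite the squared range as a linear regression and update the estimate online \cite{Cao,Ze}. In the last class, Ze \emph{et al.} \cite{Ze} treat nonholonomic robots with unaligned frames, and replace persistent excitation by a rank condition on recorded data.

All these methods pair each range with the position of the neighbor at the same instant. This pairing is lost when odometry is buffered or relayed with unknown latency, or is stamped by an irregular clock. It never exists when the neighbor only announces its path and then drives along it at a speed of its own choice. Asynchronous measurement is the first open problem listed in the conclusion of \cite{Ze}. The treatments of timing errors known to us use a few parameters, such as a time offset \cite{Sync,Li} or an affine clock \cite{Rajan}.

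The main difficulty is that an arbitrary timing error seems to destroy all information. Each range gives one equation and adds one unknown, namely the neighbor's progress along its path. A wrong pose can therefore be hidden by a change of timing. We show that this fails at isolated instants, those at which the neighbor moves perpendicularly to the line of sight. We call them \emph{abeam times}. The contributions are as follows, for a pose with $m$ parameters and exact odometry.

First, near the true motion the whole range record is equivalent to one equation for each abeam time. For paths without symmetry and almost every motion of the observer, $m$ abeam times are necessary and sufficient for local uniqueness (Theorem~\ref{th:local}). Under the same conditions, $m+1$ crossings of the beam give global uniqueness against all continuous timings (Theorem~\ref{th:global}). For well separated planar robots, two and a quarter revolutions of the neighbor's heading force these crossings.

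Second, we determine the statistical cost of asynchrony. When known bounds on the clock rate force $m+1$ crossings, the local minimax error under Gaussian noise is of order $n^{-2/5}$, compared with $n^{-1/2}$ for known timing. A dynamic programming estimator attains this rate (Theorem~\ref{th:rate}).

Third, for planar circles such as those driven in \cite{Ze}, we give a linear program that uses no data from the neighbor. It is exact under an explicit geometric condition, with no genericity assumption (Theorem~\ref{th:lp}).

Fourth, one unknown warp is the limit for a single link. With a second one, generically every pose near the true pose fits the data (Theorem~\ref{th:two}).

Several ideas have precedents elsewhere. The closest is in computer vision, where the unknown correspondence between two views of a curve drops out at epipolar tangencies \cite{Porrill,Cipolla}. Abeam times play that role for ranges. Extrema also serve as landmarks in curve registration \cite{Kneip}, and the exponent $2/5$ is familiar from estimating the height of a peak \cite{Muller}. Our dynamic program is of discrete Fr\'echet type \cite{Eiter}, our genericity argument is in the style of \cite{Sauer}, and the linear program rests on Chebyshev alternation \cite{Cheney}.

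Section II formulates the problem. Section III states the results, and Section IV concludes. The proofs are in the Appendix. The article is theoretical and reports no experiments.

\textbf{Notations:} A dot is a derivative in the time $t$, and a prime is a derivative in the path parameter $s$. The norm $\|\cdot\|_\infty$ is the supremum on $[0,T]$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

\section{Preliminaries and problem formulation}

\subsection{Robot Models}

Consider a robot $i$, the observer, and its neighbor $j$, in $\R^2$ or $\R^3$. Each has the nonholonomic kinematics of \cite{Ze}. Every smooth curve with nonzero horizontal velocity is feasible for these kinematics, so we work directly with curves. Odometry is exact.

Let $t\in[0,T]$ be the clock of robot $i$, and let $a(t)$ be its position in its odometry frame $\mathcal O_i$. Let $b(s)$ be the path of robot $j$ in $\mathcal O_j$, where $s$ ranges over a compact interval $S$. The parameter $s$ may be a time stamp of robot $j$, or simply arc length. A candidate pose $\theta$ places this path in $\mathcal O_i$ as
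\[
\gamma_\theta(s)=R_\theta\, b(s)+p_\theta,\qquad \theta\in\Theta\subset\R^m,
\]
where $\Theta$ is compact. We have $m=3$ for ground robots, $m=4$ for the aerial robots of \cite{Ze}, and $m=6$ without a common vertical. The proofs do not use the special form of $\gamma_\theta$, so $\theta$ may also contain an unknown scale or other shape parameters.

\subsection{UWB Measurement and Communication}

At time $t$, robot $j$ is at the point $s=\tau(t)$ of its path. The \emph{warp} $\tau$ is unknown. With $\theta^*$ the true pose, the neighbor's position and the range are
\[
x(t)=\gamma_{\theta^*}(\tau(t)),\qquad d(t)=|a(t)-x(t)|.
\]
Robot $i$ knows $a$, $d$ and $b$. It has no synchronized event, not even the start or the end of the record.

\begin{assumption}\label{as:smooth}
The maps $a$, $\tau$ and $(\theta,s)\mapsto\gamma_\theta(s)$ are $C^\infty$ on neighborhoods of their domains, with $\gamma_\theta'\neq0$ and $\dot\tau>0$. The point $\theta^*$ is interior to $\Theta$, and $\tau([0,T])$ is interior to $S$.
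\end{assumption}

A symmetry of the path cannot be detected without timing, so symmetries must be excluded.

\begin{assumption}\label{as:sym}
(i) If $\gamma_\theta(s)=\gamma_{\theta^*}(u)$ and $(\theta,s)\ne(\theta^*,u)$, the two branches have contact of finite order. That is, the squared distance from $\gamma_{\theta^*}(\tilde u)$ to the branch of $\gamma_\theta$ through $s$ has a zero of finite order at $\tilde u=u$.

(ii) For each $v\in\R^m\setminus\{0\}$, the component of $(\partial_\theta\gamma_{\theta^*})v$ normal to the path has only zeros of finite order.
\end{assumption}

Suppose that $\theta$ is a chart of the rigid motions and $b$ is analytic. Then Assumption~\ref{as:sym} holds unless $b$ retraces an arc or a nontrivial rigid motion maps an arc of $b$ into $b$. An arc of a logarithmic spiral, with any number of turns, satisfies it. Circles do not, and they are treated in Section~\ref{sec:lp}.

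\subsection{Estimation Objective}

A pair $(\theta,\sigma)$, with $\theta\in\Theta$ and $\sigma:[0,T]\to S$ continuous, is \emph{consistent} if
\[
|a(t)-\gamma_\theta(\sigma(t))|=d(t)\quad\text{for all }t\in[0,T].
\]
The objective is to decide when consistency forces $\theta=\theta^*$, and to estimate $\theta^*$ from noisy samples of $d$.

A statement holds for \emph{almost every motion} of robot $i$ if the following is true. Fix $\gamma$, $\theta^*$, $\tau$ and any smooth curve $a_0$. Put $a=a_0+P_\lambda$, where $P_\lambda$ is the vector polynomial of degree at most $2m+1$ with coefficients $\lambda$. Then the statement holds for Lebesgue almost every $\lambda$. Robot $i$ can thus enforce it with probability one by an arbitrarily small random change of its own path. We use the following standard lemma.

\begin{lemma}\label{le:count}
Let $\Phi(\lambda,\zeta)\in\R^{k+1}$ be $C^1$, with $\zeta$ in a $k$-dimensional manifold. The set of $\lambda$ for which some $\zeta$ satisfies $\Phi=0$ with $\partial_\lambda\Phi$ onto has measure zero.
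\end{lemma}
\begin{proof}
These solutions form a $C^1$ manifold of dimension $\dim\lambda-1$, whose projection to the $\lambda$-space is null.
\end{proof}

\section{Methods}

We first reduce the range record to finitely many equations (Section~\ref{sec:local}) and then prove global uniqueness (Section~\ref{sec:global}). Section~\ref{sec:rate} gives the estimator and its rate. Section~\ref{sec:lp} treats circles, and Section~\ref{sec:two} shows that a second warp cannot be tolerated.

\subsection{Reduction to the Abeam Times}\label{sec:local}

Define $Q_\theta(t,s)=\frac12|a(t)-\gamma_\theta(s)|^2$ and $q=\frac12d^2$. For any pair $(\theta,\sigma)$ put
\[
w_{\theta,\sigma}(t)=\partial_sQ_\theta(t,\sigma(t))
=\ip{\gamma_\theta(\sigma(t))-a(t)}{\gamma_\theta'(\sigma(t))}.
\]
This is negative when robot $i$ is ahead of the neighbor's beam and positive when it is behind. The \emph{abeam times} are the zeros $t_k$ of $w=w_{\theta^*,\tau}$. Put $s_k=\tau(t_k)$. An abeam time is \emph{simple} if
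\[
0<t_k<T,\qquad \dot w(t_k)\ne0,\qquad \partial_s^2Q_{\theta^*}(t_k,s_k)\neq0.
\]
If all abeam times are simple, their number $K$ is finite. Let
\[
\ell_k=\nabla_\theta Q_{\theta^*}(t_k,s_k)\in\R^m .
\]
This is the sensitivity to the pose that a \emph{synchronized} measurement of $q$ at time $t_k$ would have.

\begin{theorem}\label{th:local}
Let Assumption~\ref{as:smooth} hold, and let all abeam times be simple. There are smooth functions $E_1,\dots,E_K$ near $\theta^*$, with $E_k(\theta^*)=0$ and $\nabla E_k(\theta^*)=\pm\ell_k$, that have the following property. For each small $r>0$ and all $\theta$ close enough to $\theta^*$, there is a consistent pair $(\theta,\sigma)$ with $\|\sigma-\tau\|_\infty<r$ if and only if
\begin{equation}\label{eq:E}
E_1(\theta)=\dots=E_K(\theta)=0 .
\end{equation}
In that case $\sigma$ can be chosen smooth and $C^1$-close to $\tau$.

Under Assumptions~\ref{as:smooth} and~\ref{as:sym}, for almost every motion of robot $i$, all abeam times are simple and the solutions of \eqref{eq:E} near $\theta^*$ form a manifold of dimension $\max\{m-K,0\}$.
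\end{theorem}
\begin{proof}
See Appendix~\ref{ap:local}.
\end{proof}

\begin{remark}
To first order, a continuous record with unknown timing is worth exactly $K$ synchronized ranges. Robot $i$ is not told the abeam times. They are in general not extrema of $d$, because robot $i$ moves as well.
\end{remark}

\subsection{Global Relative Localization}\label{sec:global}

A wrong pose far from $\theta^*$ has abeam times of its own. We say that a pair $(\theta,\sigma)$ makes $k$ \emph{crossings} if there are $k$ disjoint open time intervals on each of which $w_{\theta,\sigma}$ takes both signs.

\begin{theorem}\label{th:global}
Under Assumptions~\ref{as:smooth} and~\ref{as:sym}, for almost every motion of robot $i$, every consistent pair $(\theta,\sigma)$ that makes $m+1$ crossings has $\theta=\theta^*$. If in addition $\sigma$ is nondecreasing and
\begin{equation}\label{eq:mirror}
\dot\tau(t_k)>\frac{2\ip{\dot a(t_k)}{\gamma_{\theta^*}'(s_k)}}{\partial_s^2Q_{\theta^*}(t_k,s_k)}\qquad\text{for all }k,
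\end{equation}
then $\sigma=\tau$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:global}.
\end{proof}

For the first assertion, the competing warp need not be monotone or differentiable. By Theorem~\ref{th:local}, the number $m+1$ cannot be replaced by $m-1$ whenever the true motion has exactly $m-1$ abeam times. Condition \eqref{eq:mirror} holds for distant robots. In the plane, with arc length as parameter and curvature $\kappa>0$, we have $\partial_s^2Q=1\pm\kappa d$ at an abeam time. It therefore suffices that $\kappa d>1+2|\dot a|/|\dot x|$.

Crossings can be guaranteed from the data alone, because turning forces them.

\begin{lemma}\label{le:turn}
Let $(\theta,\sigma)$ be consistent, and suppose that
\[
\operatorname{diam}a([0,T])+\operatorname{diam}\gamma_\theta(S)\le\mu\,d(0),\qquad\mu<1.
\]
Then the pair makes $m+1$ crossings in each of two cases.

(a) The robots are planar, and the continuous tangent angle of the path changes by more than $(m+1)\pi+\arcsin\mu$ between $\sigma(0)$ and $\sigma(T)$.

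(b) Between $\sigma(0)$ and $\sigma(T)$ lie $m+1$ disjoint open arcs, on each of which the convex hull of the unit tangents contains a ball of radius greater than $\mu$ about the origin.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:global}.
\end{proof}

\begin{remark}
Transformations between odometry frames do not depend on time. If Theorem~\ref{th:global} determines them on the edges of a spanning tree, they compose to give every follower's transformation to the leader, as in the cooperative step of \cite{Ze}. No common clock is needed for this.
\end{remark}

\subsection{Estimator Design and Optimal Rate}\label{sec:rate}

Robot $i$ now receives $n$ samples of the range at the times $T/2n,3T/2n,\dots$, with independent $N(0,\varsigma^2)$ errors, where $\varsigma>0$ is fixed. Suppose that the clock rate has known positive bounds. After rescaling $s$, the warp then lies in
\[
\mathcal W=\{\sigma:[0,T]\to S\ \text{Lipschitz},\ 1\le\dot\sigma\le\Lambda\ \text{a.e.}\}
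\]
for a known integer $\Lambda$, which may be arbitrarily large.

Split the samples into consecutive blocks of size $\lceil n^{4/5}\rceil$ and discard the remainder. Each block has duration $h=T\lceil n^{4/5}\rceil/n$. Let $\bar t_l$ be the midpoint of block $l$, and let $\bar y_l$ be its mean. The estimate $\hat\theta$ is obtained by minimizing
\begin{equation}\label{eq:est}
\mathcal J=\max_l\ \frac{\big|\,\bar y_l-|a(\bar t_l)-\gamma_\theta(u_l)|\,\big|}{h+|\partial_sQ_\theta(\bar t_l,u_l)|}.
\end{equation}
The minimum is over $\theta$ in an $h^2$-net of $\Theta$ with $O(h^{-2m})$ points, and over sequences $u_l\in S\cap h\mathbb Z$ with $h\le u_{l+1}-u_l\le\Lambda h$. The denominator makes the fit strict where the candidate is abeam, and lenient where a timing error could explain the residual.

For each $\theta$, this is a bottleneck path problem on a grid of $O(h^{-2})$ nodes. The total cost is $O(n+n^{2(m+1)/5})$ operations.

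\begin{assumption}\label{as:class}
We have $1<\dot\tau<\Lambda$, and every consistent pair in $\Theta\times\mathcal W$ makes $m+1$ crossings.
\end{assumption}

Every warp in $\mathcal W$ advances by at least $T$. By Lemma~\ref{le:turn}, the crossing condition thus holds for well separated robots if every stretch of the path of parameter length at least $T$ turns enough.

Let $\mathcal N_\eta$ be the set of pairs $(\theta,\sigma)$, with $\sigma$ Lipschitz, such that $|\theta-\theta^*|$, $\|\sigma-\tau\|_\infty$ and $\|\dot\sigma-\dot\tau\|_\infty$ are at most $\eta$.

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:smooth} and~\ref{as:sym} hold. For almost every motion of robot $i$, Assumption~\ref{as:class} implies the following. For each small $\eta>0$ there are $c_0,C>0$ such that, for all large $n$,
\begin{align*}
\sup_{(\theta,\sigma)\in\mathcal N_\eta}\mathbb E_{\theta,\sigma}|\hat\theta-\theta|^2&\le Cn^{-4/5},\\
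\inf_{\tilde\theta}\sup_{(\theta,\sigma)\in\mathcal N_\eta}\mathbb E_{\theta,\sigma}|\tilde\theta-\theta|^2&\ge c_0n^{-4/5}.
\end{align*}
The infimum is over all estimators.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rate}.
\end{proof}

\begin{remark}
The estimator \eqref{eq:est} searches all of $\Theta$ and does not know $\mathcal N_\eta$, whereas the lower bound also covers estimators that do. The exponent has a simple origin. A pose error of size $h^2$ can be hidden by the warp except in windows of length $h$ around the abeam times. Averaging over such a window leaves noise of size $(nh)^{-1/2}$, and the two sizes agree at $h=n^{-1/5}$.
\end{remark}

\subsection{Relative Localization on Circles}\label{sec:lp}

In the localization stage of \cite{Ze}, each ground robot drives a circle. Let the neighbor move on a planar circle of unknown center $c^*$ and radius $\rho^*$ in $\mathcal O_i$. Assume only that $a$ and $x$ are continuous and that $a$ stays outside the closed disc. Consider the linear program in $(c,\beta,\rho)\in\R^4$
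\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{minimize }\rho\text{ subject to, for all }t,\\
&\big|\,|a(t)|^2-d(t)^2-2\ip{a(t)}{c}+\beta\,\big|\le2\rho\,d(t).
\end{aligned}
\end{equation}
Let $\mathcal A_+$ be the set of positions of robot $i$ at the times when the neighbor is at the point of its circle nearest to robot $i$. Define $\mathcal A_-$ likewise with the farthest point.

\begin{theorem}\label{th:lp}
Suppose that no nonzero affine function is nonpositive on $\mathcal A_+$ and nonnegative on $\mathcal A_-$. Then \eqref{eq:lp} has the unique solution
\[
(c,\beta,\rho)=(c^*,\ |c^*|^2-\rho^{*2},\ \rho^*).
\]
Suppose also that $a$ and $x$ are Lipschitz, and that \eqref{eq:lp} is solved with samples of period $\Delta$ and range errors at most $\varepsilon$. Then the error is $O(\varepsilon+\Delta^2)$ as $\varepsilon,\Delta\to0$.

The condition on $\mathcal A_\pm$ holds for every continuous timing in the following maneuver. Robot $i$ advances strictly through less than one lap of a circle, the two closed discs are disjoint, and the neighbor's phase advances by at least $5\pi$.
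\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lp}.
\end{proof}

\begin{remark}
The program uses neither the neighbor's odometry nor the order of the samples. One circle cannot fix the yaw of $\mathcal O_j$. If robot $i$ has a record within each of two circles, whose centers are distinct and known in $\mathcal O_j$, the two recovered centers determine the pose.
\end{remark}

\subsection{Two Unsynchronized Odometers}\label{sec:two}

So far, robot $i$ has logged the range on the clock of its own odometer. This cannot be dropped on a single link, however much the robots turn.

\begin{theorem}\label{th:two}
Let Assumption~\ref{as:smooth} hold. For almost every motion of robot $i$ and every $\theta$ close enough to $\theta^*$, there are smooth increasing functions $\sigma_0$ and $\sigma$ with
\[
|a(\sigma_0(t))-\gamma_\theta(\sigma(t))|=d(t)\quad\text{for all }t\in[0,T].
\]
They converge in $C^1$ to the identity and to $\tau$ as $\theta\to\theta^*$.
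\end{theorem}
\begin{proof}
See Appendix~\ref{ap:two}.
\end{proof}

\section{Conclusion}

This article has shown that UWB-IO relative localization needs the neighbor's path, but not its timing. For paths without symmetry and generic motion, the abeam times carry all the local information, and $m+1$ crossings determine the pose globally. When bounds on the clock rate force these crossings, the optimal error is of order $n^{-2/5}$. For suitable planar circles, a linear program suffices. All results assume exact odometry and concern estimation rather than closed-loop control. Odometry drift remains open. So does the question of whether cycles in the ranging graph restore identifiability when no odometer is synchronized with the ranges.

\appendices
\section{Theoretical analysis}

Write $F_\theta(t,s)=Q_\theta(t,s)-q(t)$. A pair is consistent exactly when $F_\theta(t,\sigma(t))\equiv0$. A point $(t,s)\in[0,T]\times S$ is \emph{singular} for $\theta$ if $F_\theta=\partial_tF_\theta=\partial_sF_\theta=0$ there.

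\subsection{Properties of Almost Every Motion}

\begin{lemma}\label{le:gen}
Under Assumption~\ref{as:smooth}, (G1) below holds for almost every motion of robot $i$. Under Assumption~\ref{as:sym} as well, so do (G2)--(G4).

(G1) We have $d>0$, every abeam time is simple, and $\partial_tQ_{\theta^*}(t_k,s_k)\neq0$ for all $k$.

(G2) Any $m$ or fewer of the vectors $\ell_k$ are linearly independent.

(G3) For each $\theta\ne\theta^*$, singular points occur at no more than $m$ distinct times.

(G4) Every singular point for $\theta^*$ is one of the $(t_k,s_k)$.
\end{lemma}

\begin{proof}
Call equations at a time $t$ \emph{independent} if their differentials with respect to $(a(t),\dot a(t))$ are linearly independent. By Hermite interpolation, $\lambda$ maps onto the values of $(a,\dot a)$ at any $m+1$ distinct times. Consider a system made of groups of independent equations at up to $m+1$ distinct times, with one more equation than unknowns. By Lemma~\ref{le:count}, it has no solution for almost every $\lambda$. Countably many such systems can be excluded together.

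We also use a covering fact. If $H(\zeta,u)$ is smooth and $u$ is scalar, the zeros of $H$ that have finite order in $u$ lie on countably many smooth graphs $u=U(\zeta)$. To see this, apply the implicit function theorem to $\partial_u^{p-1}H$ at each zero of order $p$, and take a countable subcover.

\emph{(G1).} Abbreviate $\gamma'=\gamma_{\theta^*}'(\tau(t))$, and similarly $\gamma''$. The gradient of $w$ in $a$ is $-\gamma'\ne0$. Each of the following is a pair of independent equations in the single unknown $t$.
\begin{itemize}
\item Two coordinates of the equation $a=x$.
\item $w=\dot w=0$. The gradient of $\dot w$ in $\dot a$ is $-\gamma'$, and $w$ does not involve $\dot a$.
\item $w=\partial_s^2Q=0$, where $\partial_s^2Q=|\gamma'|^2+\ip{x-a}{\gamma''}$. If $\gamma''$ were parallel to $\gamma'$, then $w=0$ would give $\partial_s^2Q=|\gamma'|^2\neq0$.
\item $w=\partial_tQ=0$ with $a\ne x$. The gradient of $\partial_tQ=\ip{a-x}{\dot a}$ in $\dot a$ is $a-x$.
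\end{itemize}
Finally, each of $w(0)=0$ and $w(T)=0$ is one equation with no unknown.

\emph{(G2).} Fix $p\le m$ and a $p$-dimensional subspace $V\subset\R^m$. If $p$ of the $\ell_k$ are dependent, some unit vector $v\in V$ is orthogonal to all of them. This vector contributes $p-1$ unknowns. Let $N(v,u)$ be the normal component of $(\partial_\theta\gamma_{\theta^*}(u))v$, and consider each of the $p$ abeam times.

If $N(v,\tau(t))\ne0$, then $w=0$ and $\ip{x-a}{(\partial_\theta\gamma_{\theta^*})v}=0$ are two independent equations, with one new unknown $t$. If $N(v,\tau(t))=0$, apply Assumption~\ref{as:sym}(ii) and the covering fact to $|N|^2$. They give $t=\tau^{-1}(U(v))$ for one of countably many $U$. Then $w=0$ is one equation with no new unknown.

Each time thus contributes one more equation than unknowns. The $p$ times outnumber the $p-1$ unknowns in $v$ by one.

\emph{(G3).} Let $(t,s)$ be singular for $\theta$, and put $\tilde x=\gamma_\theta(s)$. The three equations are
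\begin{align*}
F_\theta&=\tfrac12|\tilde x|^2-\tfrac12|x|^2+\ip{a}{x-\tilde x}=0,\\
\partial_sF_\theta&=\ip{\tilde x-a}{\gamma_\theta'(s)}=0,\\
\partial_tF_\theta&=\ip{x-\tilde x}{\dot a}+\ip{a-x}{\dot x}=0 .
\end{align*}

Suppose first that $\tilde x\ne x$. The first two equations do not involve $\dot a$, and their gradients in $a$ are $x-\tilde x$ and $-\gamma_\theta'(s)$. If these were parallel, the second equation would give
\[
|a-x|^2=|a-\tilde x|^2+|x-\tilde x|^2,
\]
which contradicts the first. The third equation has gradient $x-\tilde x\neq0$ in $\dot a$. So there are three independent equations in the two unknowns $(t,s)$.

Suppose next that $\tilde x=x$. The third equation becomes $w(t)=0$. Also $\gamma_\theta(s)=\gamma_{\theta^*}(u)$ with $u=\tau(t)$. Near any such triple $(\theta,s,u)$, the implicit function theorem solves
\[
\ip{\gamma_\theta(s)-\gamma_{\theta^*}(u)}{\gamma_\theta'(s)}=0
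\]
uniquely and smoothly as $s=s(\theta,u)$. Put
\[
H(\theta,u)=|\gamma_\theta(s(\theta,u))-\gamma_{\theta^*}(u)|^2 .
\]
Every nearby intersection is a zero of $H$, and it has finite order by Assumption~\ref{as:sym}(i). Countably many such neighborhoods suffice. Hence $t=\tau^{-1}(U(\theta))$ for one of countably many $U$, and $w(t)=0$ is one equation with no new unknown.

In both cases, a singular time contributes one more equation than unknowns. So $m+1$ such times outnumber the $m$ unknowns in $\theta$ by one.

\emph{(G4).} Repeat the last argument with $\theta=\theta^*$ fixed and a single singular point. It excludes the case $\tilde x\neq x$, and the case $\tilde x=x$ with $s\ne\tau(t)$. What remains is $s=\tau(t)$ and $w(t)=0$.
\end{proof}

\subsection{Proof of Theorem 1}\label{ap:local}

Fix $k$, and let $\epsilon_k$ be the sign of $\partial_s^2Q_{\theta^*}(t_k,s_k)$. Near $(\theta^*,t_k,s_k)$, the equation $\partial_sQ_\theta=0$ has a unique smooth solution $s=z_\theta(t)$. Put $M_\theta(t)=Q_\theta(t,z_\theta(t))$. The Morse lemma with parameters gives
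\begin{equation}\label{eq:m1}
Q_\theta(t,s)=M_\theta(t)+\tfrac{\epsilon_k}{2}\,\phi_\theta(t,s)^2,
\end{equation}
where $\phi$ is smooth, vanishes on $s=z_\theta(t)$, and has $\partial_s\phi>0$.

At $t_k$ we have $\dot w=\partial_s^2Q\cdot(\dot\tau-\dot z_{\theta^*})\ne0$. Therefore $\chi_{\theta^*}(t):=\phi_{\theta^*}(t,\tau(t))$ has a simple zero at $t_k$. So $\epsilon_k(q-M_{\theta^*})=\frac12\chi_{\theta^*}^2$ has a nondegenerate minimum there. A second use of the Morse lemma gives
\begin{equation}\label{eq:m2}
\epsilon_k\big(q(t)-M_\theta(t)\big)=E_k(\theta)+\tfrac12\chi_\theta(t)^2 .
\end{equation}
Here $E_k$ and $\chi$ are smooth, $\dot\chi_\theta\ne0$, and $\chi_\theta$ has one zero near $t_k$. Differentiating the minimum value gives $E_k(\theta^*)=0$ and $\nabla E_k(\theta^*)=-\epsilon_k\ell_k$. Fix a small closed interval $I_k$ about $t_k$ on which these formulas hold for $(\theta,s)$ near $(\theta^*,\tau(t))$.

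\emph{Necessity.} Let $(\theta,\sigma)$ be consistent and close to $(\theta^*,\tau)$. By \eqref{eq:m1} and \eqref{eq:m2},
\[
\phi_\theta(t,\sigma(t))^2=2E_k(\theta)+\chi_\theta(t)^2\quad\text{on }I_k.
\]
The continuous function $\phi_\theta(t,\sigma(t))$ has opposite signs at the ends of $I_k$, so it vanishes somewhere. This gives $E_k\le0$. Evaluating at the zero of $\chi_\theta$ gives $E_k\ge0$.

\emph{Sufficiency.} We construct a warp for more general $\theta$, since it is needed for Theorem~\ref{th:rate}. Fix a smooth $\omega:\R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $[-1,1]$. Let $h>0$ be small, and suppose that $\varrho=\max_k|E_k(\theta)|/h^2$ is small. Put
\[
\psi_k(\chi)=\chi\sqrt{1+2E_k(\theta)\,\omega(\chi/h)/\chi^2}.
\]
Scaling $\chi$ by $h$ shows that $|\psi_k-\chi|\le C\varrho h$ and $|d\psi_k/d\chi-1|\le C\varrho$. Define $\sigma$ on $I_k$ by $\phi_\theta(t,\sigma(t))=\psi_k(\chi_\theta(t))$. Then \eqref{eq:m1} and \eqref{eq:m2} give
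\begin{equation}\label{eq:hide}
F_\theta(t,\sigma(t))=-\epsilon_kE_k(\theta)\big(1-\omega(\chi_\theta(t)/h)\big).
\end{equation}

Outside the middle halves of the $I_k$, the function $|w|$ is bounded below. There the implicit function theorem gives a unique solution $\sigma(t)$ of $F_\theta=0$ near $\tau(t)$. For small $h$ and $|\theta-\theta^*|$, the right side of \eqref{eq:hide} vanishes on the overlaps, so the two definitions agree. We obtain a smooth warp with
\begin{equation}\label{eq:c1}
\|\sigma-\tau\|_{C^1}\le C\big(|\theta-\theta^*|+\varrho\big).
\end{equation}
If \eqref{eq:E} holds, then $\varrho=0$ and the pair is consistent.

The last assertion of the theorem follows from (G1), (G2) and the implicit function theorem. \hfill$\square$

\subsection{Proofs of Theorem 2 and Lemma 2}\label{ap:global}

\emph{Every crossing contains a singular point.} Let $(\theta,\sigma)$ be consistent. Let $J$ be an open interval over which the graph of $\sigma$ contains no singular point. This graph lies in the regular part of $\{F_\theta=0\}$, which is a smooth curve with the nowhere zero tangent field $(\partial_sF_\theta,-\partial_tF_\theta)$.

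The map $t\mapsto(t,\sigma(t))$ is a continuous injection of $J$ into this curve. Its image is therefore an open arc along which the coordinate $t$ is strictly monotone. The derivative of $t$ along the tangent field is $\partial_sF_\theta=w_{\theta,\sigma}$. Hence $w_{\theta,\sigma}$ cannot take both signs on $J$.

\emph{The pose.} A consistent pair with $m+1$ crossings thus has singular points at $m+1$ distinct times. By (G3), $\theta=\theta^*$.

\emph{The warp.} By (G4), the closed set $\{t:\sigma(t)=\tau(t)\}$ is nonempty. We show that it is open. At a time that is not abeam, this follows from the implicit function theorem.

Near $(t_k,s_k)$, equations \eqref{eq:m1} and \eqref{eq:m2} show that $\{F_{\theta^*}=0\}$ consists of the two curves $\phi_{\theta^*}=\pm\chi_{\theta^*}$. Their slopes at $t_k$ are $\dot\tau$ and $2\dot z_{\theta^*}-\dot\tau$, where
\[
\dot z_{\theta^*}=\ip{\dot a}{\gamma_{\theta^*}'}/\partial_s^2Q_{\theta^*}.
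\]
By \eqref{eq:mirror}, the second curve is strictly decreasing. A nondecreasing $\sigma$ through $(t_k,s_k)$ must therefore follow the first curve, which is the graph of $\tau$. By connectedness, $\sigma=\tau$. \hfill$\square$

\emph{Proof of Lemma~\ref{le:turn}.} Put $\xi(t)=\gamma_\theta(\sigma(t))-a(t)$. Then $|\xi(0)|=d(0)$ and $|\xi(t)-\xi(0)|\le\mu|\xi(0)|$.

In case (a), the direction of $\xi$ stays within $\arcsin\mu$ of its initial direction. So the continuous angle between $\xi$ and the tangent changes by more than $(m+1)\pi$. Its cosine then takes alternating signs at $m+2$ successive times.

In case (b), each arc has unit tangents $e_+$ and $e_-$ with $\pm\ip{e_\pm}{\xi(0)}>\mu|\xi(0)|$. Hence $\pm\ip{e_\pm}{\xi(t)}>0$ for all $t$. Between its first passages through the two ends of an arc, $\sigma$ visits every point of that arc. These time intervals are disjoint, and each is a crossing. \hfill$\square$

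\subsection{Proof of Theorem 3}\label{ap:rate}

Take a motion that satisfies (G1)--(G4) and Assumption~\ref{as:class}. For small $\eta$ we have $\mathcal N_\eta\subset\Theta\times\mathcal W$.

\emph{Upper bound.} Let the data come from $(\theta_1,\sigma_1)\in\mathcal N_\eta$. Denote its functions $d,q,w$ by $d_1,q_1,w_1$. All estimates below are uniform over $\mathcal N_\eta$.

\emph{Step 1: the noise.} The functions $w_1$ and $\dot w_1$ are within $C\eta$ of $w$ and $\dot w$. So $w_1$ has exactly $K$ zeros, one near each $t_k$, and $|w_1(t)|$ is at least $c_0$ times the distance from $t$ to these zeros.

Let $\bar\nu_l$ be the mean noise in block $l$. It is Gaussian with standard deviation at most $Ch^2$. Put
\[
Z=\max_l\frac{|\bar\nu_l|}{h\,(h+|w_1(\bar t_l)|)} .
\]
Group the blocks by their distance to the zeros of $w_1$, in units of $h$. Each group has a bounded number of blocks, so
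\[
\mathbb P(Z>z)\le C\sum_{p\ge1}e^{-c_0z^2p^2}.
\]
Thus $\mathbb E Z^4\le C$.

\emph{Step 2: the fit.} Expand $|a(t)-\gamma_{\theta_1}(s)|$ about $(\bar t_l,\sigma_1(\bar t_l))$. The term linear in $t$ averages to zero over the block, because the samples are symmetric about $\bar t_l$. The derivative in $s$ is $w_1/d_1$, and $\sigma_1$ varies by at most $\Lambda h$. Hence
\begin{equation}\label{eq:bias}
|\bar y_l-d_1(\bar t_l)|\le C(1+Z)\,h\,(h+|w_1(\bar t_l)|).
\end{equation}

Round $\theta_1$ to the net, and put $u_l=h\lfloor\sigma_1(\bar t_l)/h\rfloor$. This sequence is admissible, because $1$ and $\Lambda$ are integers. Rounding changes the predicted range by at most $Ch(h+|w_1|)$. It changes $\partial_sQ$ by at most $Ch$, so the denominator in \eqref{eq:est} is at least $c_0(h+|w_1|)$. The minimum of $\mathcal J$ is therefore at most $C(1+Z)h$.

Interpolate the minimizing sequence linearly, and extend it by constants to a function $\hat\sigma$ on $[0,T]$. Let $\hat q$ and $\hat w$ belong to $(\hat\theta,\hat\sigma)$. Combine the bound on $\mathcal J$ with \eqref{eq:bias} and the boundedness of all predicted ranges. At every $\bar t_l$,
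\begin{equation}\label{eq:fit}
|\hat q-q_1|\le Ah\,(h+|\hat w|+|w_1|),
\end{equation}
where $A=C(1+Z)\ge1$.

\emph{Step 3: localization.} Fix $r>0$ smaller than half of every gap between the points $0,t_1,\dots,t_K,T$. We claim that the following holds if $\eta$, $h$ and $Ah$ are below a threshold that depends on $r$. We have $|\hat\theta-\theta^*|<r$, and at least $m$ indices $k$ satisfy
\begin{equation}\label{eq:box}
|\hat\sigma(t_k)-s_k|<r,\qquad \hat w(t_k-r)\,\hat w(t_k+r)<0 .
\end{equation}

Suppose not, and take counterexamples with $\eta,h,Ah\to0$. By the Arzel\`a--Ascoli theorem, a subsequence of $(\hat\theta,\hat\sigma)$ converges uniformly to some $(\theta,\sigma)\in\Theta\times\mathcal W$. This pair is consistent by \eqref{eq:fit}. It makes $m+1$ crossings by Assumption~\ref{as:class}, so $\theta=\theta^*$ by Theorem~\ref{th:global}.

Let $t$ be a zero of $w_{\theta^*,\sigma}$. Since $\sigma$ is Lipschitz,
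\[
0=F_{\theta^*}(t+\delta,\sigma(t+\delta))=\delta\,\partial_tF_{\theta^*}(t,\sigma(t))+O(\delta^2).
\]
So $(t,\sigma(t))$ is singular, and by (G4) it is one of the $(t_k,s_k)$. Thus $w_{\theta^*,\sigma}$ vanishes only at such points, and it changes sign at $m+1$ of them. The limit satisfies \eqref{eq:box} for these indices. So do the late terms of the subsequence, which is a contradiction.

\emph{Step 4: the error.} Take $k$ as in \eqref{eq:box}. For small $r$ and $\eta$, formula \eqref{eq:m1} applies to both pairs on $[t_k-r,t_k+r]$. There $\phi^2$ is bounded above and below by positive multiples of $(\partial_sQ)^2$. Put
\[
G(t)=\epsilon_k\big(M_{\hat\theta}(t)-M_{\theta_1}(t)\big).
\]
Then \eqref{eq:m1} gives
\begin{align*}
G&\le\epsilon_k(\hat q-q_1)-c_0\hat w^2+Cw_1^2,\\
G&\ge\epsilon_k(\hat q-q_1)-C\hat w^2+c_0w_1^2 .
\end{align*}

Both $w_1$ and $\hat w$ are uniformly Lipschitz, and each vanishes in the interval. So the interval contains a block midpoint at which $|w_1|\le Ch$. At that midpoint, \eqref{eq:fit} gives
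\[
G\le CAh^2+Ah|\hat w|-c_0\hat w^2\le CA^2h^2 .
\]
In the same way, $G\ge-CA^2h^2$ at a midpoint where $|\hat w|\le Ch$.

Throughout the interval, and for $|\theta-\theta^*|\le r$,
\[
\nabla_\theta M_\theta(t)=(\nabla_\theta Q_\theta)(t,z_\theta(t))=\ell_k+O(r).
\]
The two bounds on $G$ therefore give
\[
|\ip{\ell_k}{\hat\theta-\theta_1}|\le CA^2h^2+Cr|\hat\theta-\theta_1| ,
\]
where $C$ does not depend on $r$. This holds for $m$ indices. Their vectors $\ell_k$ are independent by (G2), and there are only finitely many possible index sets. Fix $r$ small enough to absorb the last term. Then
\[
|\hat\theta-\theta_1|\le CA^2h^2 .
\]
If $Ah$ exceeds the threshold of Step 3, the same bound holds with a larger constant, because $\Theta$ is bounded. Hence $\mathbb E|\hat\theta-\theta_1|^2\le Ch^4\,\mathbb EA^4\le Cn^{-4/5}$.

\emph{Lower bound.} Now put $h=n^{-1/5}$. Choose $\theta$ with $|\theta-\theta^*|=\alpha h^2$, where $\alpha>0$ is a small constant. Then $|E_k(\theta)|\le C\alpha h^2$. Take the warp $\sigma$ constructed in Appendix~\ref{ap:local}. By \eqref{eq:c1}, $(\theta,\sigma)\in\mathcal N_\eta$ for small $\alpha$.

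By \eqref{eq:hide} and $d>0$, the ranges of $(\theta,\sigma)$ and $(\theta^*,\tau)$ differ by at most $C\alpha h^2$. They differ only on $K$ intervals of length at most $Ch$, which contain at most $Cnh$ samples. The Kullback--Leibler divergence between the two laws of the data is thus at most
\[
Cnh\cdot\alpha^2h^4=C\alpha^2 .
\]
Choose $\alpha$ so that this is at most $1$. Le Cam's two-point bound \cite[Thm.~2.2]{Tsybakov} states that every test between two such laws errs with probability at least $e^{-1}/4$ under one of them. So every estimator has mean square error at least $(\alpha h^2/2)^2e^{-1}/4$ under one of the two pairs. \hfill$\square$

\subsection{Proof of Theorem 4}\label{ap:lp}

Write $x=c^*+\rho^*u$ and $a-x=d\,e$, with unit vectors $u(t)$ and $e(t)$. Put $\beta^*=|c^*|^2-\rho^{*2}$ and
\[
r(t;c,\beta)=\frac{|a|^2-d^2-2\ip{a}{c}+\beta}{2d}.
\]
The program minimizes $\max_t|r|$. Expanding $|a-c^*|^2=|d\,e+\rho^*u|^2$ gives
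\begin{equation}\label{eq:cos}
r(t;c^*,\beta^*)=\rho^*\ip{e}{u}.
\end{equation}
So the true parameters are feasible. At the times that define $\mathcal A_\pm$ we have $e=\pm u$, and \eqref{eq:cos} equals $\pm\rho^*$.

For any $(c,\beta)$, define the affine function
\[
f(p)=\beta-\beta^*-2\ip{p}{c-c^*}.
\]
Then $r(t;c,\beta)-r(t;c^*,\beta^*)=f(a(t))/2d(t)$. If $(c,\beta,\rho)$ is feasible with $\rho\le\rho^*$, then $f\le0$ on $\mathcal A_+$ and $f\ge0$ on $\mathcal A_-$. Hence $f=0$ and $\rho=\rho^*$. This proves uniqueness.

\emph{Sampling and noise.} Fix a norm on affine functions. By compactness of its unit sphere, every $f$ satisfies
\begin{equation}\label{eq:margin}
\max\Big\{\max_{\mathcal A_+}f,\ \max_{\mathcal A_-}(-f)\Big\}\ge c_0\|f\| .
\end{equation}
The range errors change \eqref{eq:cos} by at most $C\varepsilon$, so the optimal value is at most $\rho^*+C\varepsilon$.

Within $\Delta$ of each time that defines $\mathcal A_\pm$, there is a sample at which
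\[
\pm\ip{e}{u}=1-\tfrac12|e\mp u|^2\ge1-C\Delta^2 .
\]
At that sample, the optimal $f$ must satisfy $\pm f(a)\le C(\varepsilon+\Delta^2)$. Therefore
\[
\pm f\le C(\varepsilon+\Delta^2)+C\Delta\|f\|\quad\text{on }\mathcal A_\pm .
\]
For small $\Delta$, \eqref{eq:margin} gives $\|f\|\le C(\varepsilon+\Delta^2)$. The residuals at the same samples then bound the error in $\rho$.

\emph{The maneuver.} Let $\vartheta(t)$ be the continuous angle from $a(t)-c^*$ to $u(t)$. Robot $i$ stays in a disc that does not contain $c^*$, so the direction of $a-c^*$ varies by less than $\pi$. Hence $\vartheta$ changes by more than $4\pi$, and it passes four consecutive multiples of $\pi$.

At the first passage times, robot $i$ is at four distinct points of its circle, in cyclic order. These points lie alternately in $\mathcal A_+$ and $\mathcal A_-$. The chord joining the two points of $\mathcal A_+$ meets the chord joining the two points of $\mathcal A_-$ at a point interior to both. An affine function that is nonpositive on the first chord and nonnegative on the second must vanish there. It then vanishes on both chords, and so it is zero. \hfill$\square$

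\subsection{Proof of Theorem 5}\label{ap:two}

By (G1), the gradient $g(t)\in\R^2$ of $Q_{\theta^*}$ at $(t,\tau(t))$ never vanishes. Consider the equation
\[
Q_\theta\big((t,\tau(t))+\zeta\,g(t)\big)=q(t)
\]
for a scalar $\zeta$. It holds at $\theta=\theta^*$ and $\zeta=0$, where its derivative in $\zeta$ is $|g(t)|^2>0$. By the implicit function theorem and the compactness of $[0,T]$, it has a smooth solution $\zeta(\theta,t)$ for $\theta$ near $\theta^*$, with $\zeta(\theta^*,\cdot)=0$. Put
\[
(\sigma_0(t),\sigma(t))=(t,\tau(t))+\zeta(\theta,t)\,g(t).
\]
These functions converge in $C^1$ to $(t,\tau(t))$ as $\theta\to\theta^*$, so both are increasing for $\theta$ near $\theta^*$. \hfill$\square$

\end{document}
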